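\documentclass[11pt]{article}
\usepackage{amssymb,amsfonts,amsthm,amsmath}
\usepackage[margin=1.1in]{geometry}

\newcommand{\rr}{{\mathbb R}}
\newcommand{\cc}{{\mathbb C}}
\newcommand{\zz}{{\mathbb Z}}
\newcommand{\cals}{{\mathcal S}}
\newcommand{\calg}{{\mathcal G}}
\newcommand{\calt}{{\mathcal T}}
\newcommand{\calp}{{\mathcal P}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{conj*}{Conjecture}

\title{On a joint characterization of stable, geometric stable\\ and two-point distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yanev \cite{yanev} and Rastegar and Roitershtein \cite{rr} characterized the exponential and Laplace distributions by identities that represent a weighted sum of independent copies of $X$ as a prescribed signed mixture of multiples of $X.$ We ask which distributions admit \emph{some} finite representation of this kind, by positive multiples, for almost every vector of coefficients in the unit cube. If the number of terms and the multipliers stay bounded, the answer, with no moment assumption, consists of the strictly stable, strictly geometric stable and symmetric two-point distributions. If $X$ has all moments, neither bound is needed, and $X$ is constant, centered normal, symmetric two-point, exponential up to sign, or Laplace.
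\end{abstract}

\section{Introduction}
\label{intro}
We study the distributions whose weighted sums are finite signed mixtures of their own rescalings. Fix $n\geq 2,$ let $X_1,\ldots,X_n$ be independent copies of a real random variable $X,$ and put $\varphi(t)=E(e^{itX}).$ For $\mu=(\mu_1,\ldots,\mu_n)$ let $S=\mu_1X_1+\cdots+\mu_nX_n.$ The identity
\begin{equation}
\label{mix}
\prod_{k=1}^n\varphi(\mu_kt)=\sum_{j=1}^N\theta_j\varphi(c_jt),\qquad t\in\rr,
\end{equation}
says that the law of $S$ is a signed mixture of the laws of $c_1X,\ldots,c_NX.$ We treat the weights $\theta_j$ and the multipliers $c_j$ as unknowns that may depend on $\mu.$

Three families will appear. We write $X\in\cals$ or $X\in\calg$ if, for some $\alpha>0$ and $w\in\cc,$
\[
\varphi(t)=e^{-wt^\alpha}\qquad\mbox{or}\qquad \varphi(t)=\frac{1}{1+wt^\alpha},\qquad t>0,
\]
respectively. These are the strictly stable laws, constants included, and the strictly geometric stable laws of \cite{kmm}. We write $X\in\calt$ if $P(X=a)=P(X=-a)=\frac12$ for some $a>0.$ The main result is:

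\begin{theorem}
\label{main}
The following are equivalent.
\begin{itemize}
\item[(a)] There are constants $N$ and $K$ such that, for almost every $\mu\in(0,1)^n,$ the identity \eqref{mix} holds with some $\theta_1,\ldots,\theta_N\in\rr$ and $c_1,\ldots,c_N\in(0,K].$
\item[(b)] $X\in\cals\cup\calg\cup\calt.$
\end{itemize}
\end{theorem}

Nothing is assumed about the moments, symmetry or density of $X.$ The weights need not be bounded, and no continuity in $\mu$ is required.

It is elementary that (b) implies (a). For $X\in\cals$ a single term with $c_1=(\sum_k\mu_k^\alpha)^{1/\alpha}$ suffices. For $X\in\calt$ take the $2^{n-1}$ multipliers $|\mu_1\pm\cdots\pm\mu_n|$ with equal weights. For $X\in\calg$ and distinct positive $\mu_k,$ partial fractions in the variable $t^\alpha$ give
\begin{equation}
\label{own}
\prod_{k=1}^n\varphi(\mu_kt)=\sum_{k=1}^n\theta_k\varphi(\mu_kt),\qquad t\in\rr,
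\end{equation}
with
\begin{equation}
\label{weights}
\theta_k=\prod_{j\neq k}\frac{\mu_k^\alpha}{\mu_k^\alpha-\mu_j^\alpha},\qquad k=1,\ldots,n.
\end{equation}
The converse is proved in Section~\ref{proof1}.

The question comes from \eqref{own}. Yanev \cite{yanev} proved that \eqref{own} and \eqref{weights} with $\alpha=1$ characterize the exponential law among non-negative random variables that have a density and satisfy Cram\'er's condition. Rastegar and Roitershtein \cite{rr}, assuming $\varphi$ infinitely differentiable at zero, allowed coefficients of both signs subject to a non-degeneracy condition. Salazar \cite{salazar} has since shown that this condition cannot be dropped. It is also observed in \cite{rr} that a change of weights produces a different law: $\alpha=2$ characterizes the Laplace distribution. One would like to know how many more identities of this kind there are. Under the smoothness assumption of \cite{rr}, the answer needs neither of the bounds in Theorem~\ref{main}:

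\begin{theorem}
\label{five}
Suppose that $\varphi$ is infinitely differentiable at zero. The following are equivalent.
\begin{itemize}
\item[(a)] For almost every $\mu\in(0,1)^n,$ the identity \eqref{mix} holds with some finite $N=N(\mu),$ real $\theta_j$ and positive $c_j.$
\item[(b)] $X$ is constant, or centered normal, or symmetric two-point, or centered Laplace, or one of $X$ and $-X$ is exponential.
\end{itemize}
\end{theorem}

For equation \eqref{own} itself, with free weights and no smoothness, we have:

\begin{theorem}
\label{free}
Suppose that $P(X=0)<1.$
\begin{itemize}
\item[(i)] Real weights satisfying \eqref{own} exist for almost every $\mu\in(0,1)^n$ if and only if $X\in\calg.$ For distinct positive $\mu_k$ they are then given by \eqref{weights}.
\item[(ii)] Real weights satisfying \eqref{own} exist for almost every $\mu\in(-1,1)^n$ if and only if $X$ or $-X$ is exponential, or $X$ has a Linnik distribution, that is, $\varphi(t)=(1+w|t|^\alpha)^{-1}$ with $w>0$ and $0<\alpha\leq2.$
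\end{itemize}
\end{theorem}

Both results are deduced from Theorem~\ref{main} in Section~\ref{proof2}. They complement the theorems of \cite{rr,yanev}, which prescribe the mixture but use only one vector $\mu.$ In Theorem~\ref{main} one vector would not be enough. Indeed, the L\'evy exponent $\psi(t)=\sum_{j\in\zz}2^{-j}(1-\cos 2^jt)$ satisfies $\psi(2t)=2\psi(t),$ so the characteristic function $1/(1+\psi)$ solves \eqref{own} whenever the $\mu_k$ are distinct powers of $2.$

A second line of related work concerns weakly stable laws, for which $S$ is a mixture of multiples of $X$ with respect to an arbitrary probability measure. This class is much larger than $\cals\cup\calt$; it contains, for instance, the uniform law on $[-1,1].$ Its members that have atoms were determined by Misiewicz, Oleszkiewicz and Urbanik \cite{mou}. The associated generalized convolutions are surveyed in \cite{jmow}, including those whose mixing measure is a point mass or a convex combination of fixed measures. We are not aware of an earlier classification for finitely many unspecified multipliers, even with positive weights. For $P(X=0)<1$ the mixture in Theorem~\ref{main} is unique, by \eqref{unique} below, and some of the weights \eqref{weights} are negative. Hence adding the requirement $\theta_j\geq0$ to (a) leaves exactly $\cals\cup\calt.$

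Two ideas in the proof are borrowed. Continuing a Mellin transform meromorphically and studying its poles is Linnik's method for identically distributed linear forms \cite[Chapter~2]{klr}. Extracting a differential operator from a product formula, by letting one argument tend to zero, goes back to the generalized translations of Delsarte and Levitan. The main work here is to exclude non-real poles, which correspond to logarithmically periodic terms such as those in the example above.

The bounds $N$ and $K$ are used in that step, and we have not been able to remove them for heavy-tailed $X.$ Theorem~\ref{five} suggests the following.

\begin{conj*}
Theorem~\ref{main} remains true if $N$ and $K$ are allowed to depend on $\mu.$
\end{conj*}

\section{Proof of Theorem~\ref{main}}
\label{proof1}
Assume (a). We may suppose that $P(X=0)<1$ and $K\geq1,$ and we put $\kappa=\log K.$ Call $\mu\in(0,\infty)^n$ \emph{admissible} if \eqref{mix} holds with real $\theta_j$ and positive $c_j.$ Rescaling $t$ shows that almost every $\mu\in(0,\infty)^n$ is admissible, and $t=0$ gives $\sum_j\theta_j=1.$ The letter $C$ denotes a constant that may change from line to line, and $\partial$ denotes differentiation.

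We will show that the poles of the Mellin transform of $1-\varphi$ form a semigroup, then that they are real, and then that $\varphi$ satisfies a linear differential equation. The last step is to solve that equation subject to \eqref{mix}.

Let $\calp_m$ be the set of entire functions $R$ such that $(\partial-a_1)\cdots(\partial-a_m)R=0$ for some real $a_1,\ldots,a_m\leq\kappa.$ Thus $\calp_m+\calp_{m'}\subset\calp_{m+m'}.$ Each such $R$ is an exponential polynomial $\sum_aP_a(z)e^{az},$ and we call the numbers $a$ with $P_a\neq0$ its \emph{frequencies}. An \emph{exponential sum} is a finite sum $\rho(z)=\sum_j\rho_je^{a_jz}$ with constant coefficients and distinct real frequencies.

\begin{lemma}
\label{exp}
\begin{itemize}
\item[(i)] Suppose that $\prod_{j=1}^m(\partial-a_{j,k})R_k=0,$ that $a_{j,k}\to a_j\in[-\infty,\kappa]$ as $k\to\infty,$ and that $R_k\to R$ uniformly on a disc. Then $R$ extends to an element of $\calp_m$ whose frequencies are among the finite $a_j.$
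\item[(ii)] For $\delta>0$ there is $C=C(m,\kappa,\delta)$ such that for all $R\in\calp_m$ and $\re z\geq\re z_0+\delta,$
\[
|R(z)|\leq C(1+|z-z_0|)^me^{\kappa\re(z-z_0)}\max_{|\zeta-z_0|\leq\delta}|R(\zeta)|.
\]
\item[(iii)] Let $\rho\not\equiv0$ be an exponential sum and $\sigma,\delta>0.$ If $F$ is holomorphic and $\rho F$ is square integrable with respect to area in the strip $-\delta<\re z<\sigma+\delta,$ then the $L^2$ norms of $F$ on the vertical lines in $0\leq\re z\leq\sigma$ are uniformly bounded.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Replace $\partial-a_{j,k}$ by $1-\partial/a_{j,k}$ whenever $a_j=-\infty,$ and pass to the limit.

(ii) We may assume $z_0=0$ and, after multiplying by $e^{-\kappa z},$ that all $a_j\leq0.$ Put $R_0=R$ and $R_j=(\partial-a_j)R_{j-1}/(1+|a_j|),$ so that $R_m=0.$ Cauchy's estimates give $|R_j(0)|\leq C\max_{|\zeta|\leq\delta}|R(\zeta)|.$ For $\zeta$ on the segment $[0,z],$
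\[
R_{j-1}(\zeta)=e^{a_j\zeta}R_{j-1}(0)+(1+|a_j|)\int_0^\zeta e^{a_j(\zeta-v)}R_j(v)\,dv.
\]
The integral of $|e^{a_j(\zeta-v)}|$ over $[0,\zeta]$ is at most $\min\{|z|,\,|z|/(|a_j|\delta)\}.$ Hence
\[
\max_{[0,z]}|R_{j-1}|\leq|R_{j-1}(0)|+(1+\delta^{-1})|z|\max_{[0,z]}|R_j|,
\]
and the bound follows by iteration.

(iii) For $0\leq\re z\leq\sigma,$ the coefficient vectors of the sums $\rho(z+\cdot)$ lie in a compact set that does not contain zero. By compactness, each such $z$ is the center of a circle of radius less than $\delta/2$ on which $|\rho|\geq1/C,$ with $C$ independent of $z.$ The maximum principle for $F$ and the mean value inequality for $\rho F$ give $|F(z)|^2\leq C\iint_{|\zeta-z|<\delta}|\rho F|^2.$ Integrate this along a vertical line.
\end{proof}

\begin{lemma}
\label{tail}
$P(X=0)=0,$ and $E|X|^\varepsilon<\infty$ for some $\varepsilon\in(0,1].$
\end{lemma}

\begin{proof}
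Choose an admissible $\mu$ that is not orthogonal to any non-zero vector whose coordinates are atoms of $X.$ By \eqref{mix}, $P(S\in B)=\sum_j\theta_jP(c_jX\in B)$ for Borel sets $B.$ For $B=\{0\}$ this reads $P(X=0)^n=P(X=0),$ which proves the first claim.

Let $H(x)=P(|X|>e^x)$ and $\Theta=\sum_j|\theta_j|,$ and let $b$ exceed all the numbers $|\log c_j|$ and $\log(2/\mu_k).$ The $n$ events $\{|\mu_kX_k|>2e^x,\ |\mu_lX_l|\leq e^x/n\mbox{ for }l\neq k\}$ are disjoint, and each implies $|S|>e^x.$ Thus for large $x,$
\[
\tfrac32H(x+b)\leq\sum_j\theta_jH(x-\log c_j)\leq H(x+b)+\Theta\big(H(x-b)-H(x+b)\big).
\]
Hence $H(x+b)\leq\frac{2\Theta}{2\Theta+1}H(x-b),$ so $H$ decays exponentially.
\end{proof}

For a function $g$ on $\rr$ write $g_h(x)=g(x+h)$ and
\[
\widehat g(z)=\int_{-\infty}^0g(x)e^{-zx}\,dx+\int_0^\infty g(x)e^{-zx}\,dx.
\]
We use this notation when the first integral converges in a left half-plane and continues meromorphically to $\cc,$ while the second converges in a right half-plane, on which $\widehat g$ is then defined. If the integral over $\rr$ converges absolutely in a strip and continues meromorphically to the right, that continuation is $\widehat g.$ The transform is linear, and it sends $g_h,$ $e^{sx}g$ and $xg$ to $e^{hz}\widehat g(z),$ $\widehat g(z-s)$ and $-\widehat g\,'(z).$ It sends every function $x^le^{sx}$ to zero.

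Put
\[
f(x)=1-\varphi(e^x),\qquad U(z)=\int_\rr f(x)e^{-zx}\,dx.
\]
By Lemma~\ref{tail}, $|f(x)|\leq C\min\{1,e^{\varepsilon x}\}.$ So $U$ is holomorphic for $0<\re z<\varepsilon,$ and $U\not\equiv0$ because $f\not\equiv0.$ In this strip \eqref{mix} gives
\begin{equation}
\label{unique}
\int_\rr\Big(1-\prod_{k=1}^n\varphi(\mu_ke^x)\Big)e^{-zx}\,dx=U(z)\sum_{j=1}^N\theta_jc_j^z.
\end{equation}
In particular, $\mu$ determines the signed measure $\sum_j\theta_j\delta_{c_j}.$

\begin{lemma}
\label{cont}
\begin{itemize}
\item[(i)] For every $M>0$ there is an exponential sum $\rho(z)=\sum_j\rho_je^{a_jz}\not\equiv0,$ with all $a_j\leq0,$ such that $g=\sum_j\rho_jf_{a_j}$ satisfies $|g(x)|\leq C\min\{1,e^{Mx}\}.$ Consequently, $U$ continues meromorphically to $\re z>0.$
\item[(ii)] For every $h\in\rr$ we have $\widehat{ff_h}=R_hU$ with $R_h$ entire. If $h\leq0,$ then $R_h\in\calp_{N+2}.$
\item[(iii)] $U$ has no zeros in $\re z>0.$
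\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $W$ be the space of finite sums $\sum_j\rho_jf_{a_j}$ with $\sum_j\rho_j=0.$ Equivalently, $W$ consists of the finite linear combinations of the functions $\varphi(e^{x+a})$ whose coefficients add up to zero. It contains $f_1-f,$ which is not zero since $f(-\infty)=0$ and $f\not\equiv0.$

Let $g\in W$ be non-zero. By continuity, $g_{y_1}\cdots g_{y_n}\not\equiv0$ for all small $y\in\rr^n.$ Expanding this product gives finitely many products $\prod_k\varphi(\mu_ke^x),$ and for almost every $y$ all the vectors $\mu$ that occur are admissible. Since the weights in \eqref{mix} add up to one, $g_{y_1}\cdots g_{y_n}\in W.$ After $m$ such steps we obtain a non-zero element of $W$ that is $O(e^{\varepsilon n^mx}).$ A translation makes all $a_j\leq0.$ The formula $U=\widehat g/\rho$ continues $U$ to $0<\re z<M.$

(ii) Let $h\leq0.$ In \eqref{unique}, let $\mu\to(1,e^h,0,\ldots,0)$ through vectors for which (a) holds, along a sequence on which every $\log c_j$ converges in $[-\infty,\kappa].$ By dominated convergence, the left-hand side tends locally uniformly to the transform of $f+f_h-ff_h.$ By Lemma~\ref{exp}(i), applied on a disc where $U\neq0,$ this transform is $RU$ with $R\in\calp_N.$ Take $R_h=1+e^{hz}-R.$ For $h>0$ take $R_h=e^{hz}R_{-h}.$

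(iii) Suppose that $U(z_0)=0,$ and take $g$ from (i) with $M>\re z_0.$ By (ii),
\[
\int_\rr f(x)g(x+y)e^{-z_0x}\,dx=0\qquad\mbox{for all }y\in\rr.
\]
Multiply by $e^{-\zeta y}$ and integrate in $y.$ Fubini's theorem gives $U(z_0-\zeta)\widehat g(\zeta)=0$ whenever $\re\zeta>0$ and $0<\re(z_0-\zeta)<\varepsilon.$ This is impossible, as neither factor vanishes identically.
\end{proof}

Let $\Sigma$ be the set of poles of $U$ in $\re z>0.$ They all satisfy $\re s\geq\varepsilon.$ For $s\in\Sigma$ define
\[
A_s(z)=\frac{U(z-s)}{U(z)},\qquad\re z>\re s.
\]

\begin{lemma}
\label{semi}
For every $s\in\Sigma,$ the function $A_s$ is holomorphic in $\re z>\re s,$ and in some right half-plane
\begin{equation}
\label{growth}
|A_s(z)|\leq C|z|^me^{\kappa\re z},
\end{equation}
where $C$ and $m$ may depend on $s.$ In particular, $\Sigma$ is closed under addition.
\end{lemma}

\begin{proof}
Take $\rho$ and $g$ from Lemma~\ref{cont}(i) with $M>\re s.$ Let $l\geq0$ be the order of vanishing of $\widehat g=\rho U$ at $s.$ Put $b=\widehat g^{(l)}(s)\neq0$ and $q(y)=(-y)^le^{-sy}.$ Differentiating $\int e^{-zy}g(x+y)\,dy=e^{zx}\widehat g(z)$ exactly $l$ times at $z=s$ gives
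\[
\int_\rr q(y)g(x+y)\,dy=be^{sx}.
\]
The part of this integral over $y>0$ equals $\int\chi(h)f(x+h)\,dh,$ where
\[
\chi(h)=\sum_{j:\,a_j<h}\rho_jq(h-a_j).
\]
Because $s$ is a pole of $U,$ the sum $\rho$ vanishes at $s$ to an order greater than $l.$ Hence for $h>0$ we have $\chi(h)=\partial_z^l\big(\rho(z)e^{-zh}\big)\big|_{z=s}=0.$ So $\chi$ is bounded and supported in a compact interval $J\subset(-\infty,0].$ Multiplying by $f,$ we obtain
\begin{equation}
\label{split}
be^{sx}f=\int_J\chi(h)\,ff_h\,dh+\int_{-\infty}^0q(y)\,fg_y\,dy.
\end{equation}

By Fubini's theorem, the first term on the right has transform $U\int_J\chi(h)R_h\,dh$ in $0<\re z<\varepsilon.$ On a small disc centered at $\varepsilon/2,$ the functions $R_h=\widehat{ff_h}/U,$ $h\in J,$ are uniformly bounded and depend continuously on $h.$ Apply Lemma~\ref{exp}(ii) to these functions and to their differences. It shows that $\int_J\chi(h)R_h\,dh$ is holomorphic for $\re z>\varepsilon/2$ and obeys a bound of the form \eqref{growth}.

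For the second term, note that $\widehat{fg_y}=Q_yU,$ where the functions $Q_y=\sum_j\rho_jR_{y+a_j},$ $y\leq0,$ belong to one class $\calp_m.$ Fix $\sigma\in(\re s,M).$ Then $|f(x)g_y(x)|\leq Ce^{\sigma y}e^{\sigma x}|f(x)|,$ and $\int_{-\infty}^0|q(y)|e^{\sigma y}\,dy<\infty.$ Therefore the second term has transform $U\int_{-\infty}^0q(y)Q_y\,dy$ in the strip $\sigma<\re z<\sigma+\varepsilon,$ and $|Q_y|\leq Ce^{\sigma y}$ on each closed disc in this strip. By Lemma~\ref{exp}(ii), $\int_{-\infty}^0q(y)Q_y\,dy$ is holomorphic for $\re z>\sigma$ and obeys a bound of the form \eqref{growth}.

Taking transforms in \eqref{split} now yields
\[
bA_s(z)=\int_J\chi(h)R_h(z)\,dh+\int_{-\infty}^0q(y)Q_y(z)\,dy,\qquad\re z>\sigma.
\]
As $\sigma$ can be arbitrarily close to $\re s,$ the first assertion follows. If also $s'\in\Sigma,$ then $A_s(z)U(z)=U(z-s)$ has a pole at $s+s',$ and hence so does $U.$
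\end{proof}

The next lemma exploits the fact that $\kappa$ in \eqref{growth} is the same for all $s.$

\begin{lemma}
\label{ray}
$\Sigma$ is contained in a single ray from the origin.
\end{lemma}

\begin{proof}
Let $F\not\equiv0$ be bounded and holomorphic in $\re z>0,$ with zeros $z_k.$ Differentiating the logarithm of its canonical factorization \cite[Chapter~II]{garnett} gives
\[
\frac{F'(z)}{F(z)}=-\beta+\sum_k\frac{2\re z_k}{(z-z_k)(z+\bar z_k)}+\int_\rr\frac{\omega(dy)}{(z-iy)^2}.
\]
Here $\beta\geq0,$ $\omega$ is a positive measure, and $\sum_k\re z_k/(1+|z_k|^2)$ and $\int\omega(dy)/(1+y^2)$ are finite. For a closed disc $\Delta$ in $\re z>0,$ integration in $z$ with respect to area gives
\[
\iint_\Delta\frac{1}{|Tz-\zeta|\,|Tz+\bar\zeta|}\leq\frac{C}{T^2+|\zeta|^2},\qquad T\geq1,\quad\re\zeta\geq0.
\]
By dominated convergence, $(F'/F)(Tz)\to-\beta$ in $L^1(\Delta)$ as $T\to\infty.$

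Apply this to a translate of $A_s(z)z^{-m}e^{-\kappa z},$ enlarging $\Delta$ slightly to absorb bounded shifts. We obtain a real number $\tau_s\leq\kappa$ such that, for every $\Delta$ and uniformly for bounded $\zeta,$
\begin{equation}
\label{type}
(A_s'/A_s)(Tz+\zeta)\to\tau_s\quad\mbox{in }L^1(\Delta).
\end{equation}
For each integer $k\geq1$ we have $ks\in\Sigma$ and
\begin{equation}
\label{cocycle}
A_{ks}(z)=\prod_{j=0}^{k-1}A_s(z-js).
\end{equation}
Thus $k\tau_s=\tau_{ks}\leq\kappa$ for all $k,$ and so $\tau_s\leq0.$

Suppose now that $s,s'\in\Sigma$ and $\im(\bar ss')>0.$ For $z$ in the open cone spanned by $s$ and $s',$ let $\nu(z)$ be the number of poles of $U,$ with multiplicity, in the parallelogram $z+[0,1]s+[0,1]s'.$ The parallelogram contains a point $js+j's'$ with integers $j,j'\geq1,$ so $\nu(z)\geq1.$ Apply the argument principle to the holomorphic function $1/U$ and pair opposite sides. For almost every $z$ this gives
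\[
2\pi i\,\nu(z)=s'\int_0^1\frac{A_s'}{A_s}(z+s+vs')\,dv-s\int_0^1\frac{A_{s'}'}{A_{s'}}(z+s'+vs)\,dv.
\]
Average over $z\in T\Delta,$ where $\Delta$ lies in the cone, and let $T\to\infty.$ By \eqref{type}, $2\pi i\nu_0=s'\tau_s-s\tau_{s'}$ for some real $\nu_0\geq1.$ Multiplying by $\bar s$ and taking imaginary parts, we get
\[
0<2\pi\nu_0\re s=\tau_s\im(\bar ss')\leq0,
\]
a contradiction.
\end{proof}

In particular, the poles have distinct real parts, and every vertical strip contains finitely many of them. For $s\in\Sigma,$ let $P_s\neq0$ be the polynomial for which $\int_{-\infty}^0P_s(x)e^{(s-z)x}\,dx$ is the principal part of $U$ at $s.$

\begin{lemma}
\label{expand}
If $\sigma>0$ is not the real part of a pole, then
\begin{equation}
\label{rem}
f(x)=\sum_{s\in\Sigma,\ \re s<\sigma}P_s(x)e^{sx}+r(x),\qquad e^{-\sigma x}r(x)\in L^2(\rr).
\end{equation}
Moreover, $\Sigma$ is a non-empty subset of $(0,\infty).$
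\end{lemma}

\begin{proof}
Square integrability on $x>0$ is clear. The function $F(z)=\int_{-\infty}^0r(x)e^{-zx}\,dx$ continues holomorphically to $\re z<\sigma+2\delta$ for some $\delta>0.$ Take $\rho$ from Lemma~\ref{cont}(i) with $M>\sigma+2\delta.$ Then $\rho(z)\int_{-\infty}^0f(x)e^{-zx}\,dx$ is the transform of a bounded function that vanishes for large $x$ and is $O(e^{Mx}).$ By Plancherel's theorem it is square integrable in the strip $-\delta<\re z<\sigma+\delta.$ In this strip it differs from $\rho F$ by $O(1/|z|)$ at infinity, so $\rho F$ is square integrable there as well. By Lemma~\ref{exp}(iii), $F$ has bounded $L^2$ norms on the vertical lines in $0\leq\re z\leq\sigma.$ The Paley--Wiener theorem for a strip \cite[Chapter~I]{pw} says that such an $F$ is the transform of a function $u$ with $u,e^{-\sigma x}u\in L^2(\rr).$ By uniqueness, $u=r$ on $x<0,$ which proves \eqref{rem}.

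We have $\re f\geq0,$ and Fatou's lemma gives $\liminf_{x\to-\infty}e^{-2x}\re f(x)>0.$ Hence \eqref{rem} with $\sigma>2$ shows that $\Sigma\neq\emptyset.$ Let $s$ be the pole nearest to the origin, and take $\sigma$ slightly larger than $\re s.$ If $s$ were not real, we would have $\re(P_s(x)e^{sx})\leq-e^{x\re s}/C$ on a sequence of intervals of fixed length tending to $-\infty.$ There $|r(x)|\geq e^{x\re s}/C,$ contrary to \eqref{rem}. So $s$ is real, and by Lemma~\ref{ray} all the poles are.
\end{proof}

\begin{lemma}
\label{odelemma}
Let $\alpha=\min\Sigma.$ Then $A=A_\alpha$ is a non-zero polynomial, and in the sense of distributions
\begin{equation}
\label{ode}
A(t\partial_t)\varphi(t)=t^\alpha\varphi(t)+A(0),\qquad t>0.
\end{equation}
\end{lemma}

\begin{proof}
Translate \eqref{rem} by $h,$ multiply by $f$ and take transforms. On a closed disc in $\sigma<\re z<\sigma+\varepsilon$ that avoids the real axis, the Cauchy--Schwarz inequality gives $\widehat{fr_h}=O(e^{\sigma h}).$ Thus, uniformly on this disc,
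\begin{equation}
\label{asym}
R_h(z)=\sum_{s\in\Sigma,\ s<\sigma}\ \sum_{l=0}^{\deg P_s}h^le^{sh}B_{s,l}(z)+O(e^{\sigma h}),\qquad h\to-\infty.
\end{equation}
Here $B_{s,l}$ is the transform of $P_s^{(l)}(x)e^{sx}f(x)/l!$ divided by $U.$ It is meromorphic in $\re z>s,$ has only real poles, and does not depend on $\sigma.$ For $l=\deg P_s$ it is a non-zero constant multiple of $A_s.$

Choose $h_k\to-\infty$ so that the $N+2$ roots of the operators annihilating $R_{h_k}$ converge in $[-\infty,\kappa].$ Let $\Lambda$ be the finite set of their finite limits. We claim that every $B_{s,l}$ is an exponential polynomial with frequencies in $\Lambda.$ Order the pairs $(s,l)$ by increasing $s$ and then by decreasing $l,$ and argue by induction. By \eqref{asym} with $\sigma>s,$ the function $B_{s,l}$ is the uniform limit on a disc of
\[
h_k^{-l}e^{-sh_k}\big(R_{h_k}-\mbox{the terms of \eqref{asym} preceding }(s,l)\big).
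\]
These functions are annihilated by the operator for $R_{h_k}$ times a fixed operator with roots in $\Lambda.$ Lemma~\ref{exp}(i) proves the claim.

In particular, the frequencies of $A_{k\alpha}$ lie in $\Lambda$ for every $k.$ By \eqref{cocycle}, the largest and smallest of them are $k$ times the largest and smallest frequencies of $A.$ Hence the only frequency of $A$ is zero, that is, $A$ is a polynomial.

Now let $r=f-P_\alpha e^{\alpha x}.$ In a narrow strip to the right of $\alpha,$ the integrals defining the transforms of $r$ and $e^{\alpha x}f$ converge absolutely, to $U(z)$ and to $U(z-\alpha)=A(z)U(z).$ By uniqueness of Fourier transforms, $A(\partial)r=e^{\alpha x}f.$ Thus for some polynomial $Q,$
\begin{equation}
\label{pre}
e^{-\alpha x}A(\partial)f=f-Q.
\end{equation}
Test \eqref{pre} against $\eta(x-y),$ where $\eta\in C_c^\infty(\rr)$ has integral one, and let $y\to+\infty.$ The left-hand side tends to zero because $f$ is bounded. Also
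\[
\int f(x)\eta(x-y)\,dx=1-E\int_0^\infty\exp(ie^yXt)\,\eta(\log t)\,\frac{dt}{t}\to1,
\]
by the Riemann--Lebesgue lemma and $P(X=0)=0.$ Therefore $Q=1,$ and \eqref{pre} becomes \eqref{ode}.
\end{proof}

We can now finish the proof. If $A$ is constant, \eqref{ode} gives $\varphi(t)=(1-t^\alpha/A)^{-1},$ so $X\in\calg.$ Assume from now on that $d=\deg A\geq1.$ Put $\gamma=\alpha/d,$ $\xi=t^\gamma$ and $\Phi(\xi)=\varphi(t).$ Then \eqref{ode} takes the form
\begin{equation}
\label{L}
L\Phi:=\sum_{l=0}^d\beta_l\xi^l\Phi^{(l)}-\xi^d\Phi=\beta_0,\qquad\beta_d\neq0,\quad\beta_0=A(0).
\end{equation}
Hence $\Phi$ is analytic and continues to the Riemann surface of the logarithm. There, for admissible $\mu,$
\begin{equation}
\label{mixxi}
\prod_{k=1}^n\Phi(m_k\xi)=\sum_j\theta_j\Phi(b_j\xi),\qquad m_k=\mu_k^\gamma,\quad b_j=c_j^\gamma.
\end{equation}
We may take the $b_j$ distinct and the $\theta_j$ non-zero.

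\medskip
\noindent\emph{Step 1: $\Phi$ grows exponentially along some ray.}
The function $\Phi$ solves the homogeneous equation $\xi^{-d}(Ly)'=0$ of order $d+1.$ Its coefficients are polynomials in $1/\xi,$ and $\xi=0$ is at worst a regular singular point. At infinity its characteristic polynomial is $\lambda(\beta_d\lambda^d-1),$ with simple roots $\lambda_0=0,\lambda_1,\ldots,\lambda_d.$ By the classical theorem on simple roots \cite[Section~12]{wasow}, the equation has formal solutions
\[
Y_j(\xi)=e^{\lambda_j\xi}\xi^{p_j}\Big(1+\sum_{l\geq1}e_{j,l}\xi^{-l}\Big),\qquad j=0,\ldots,d.
\]
Moreover, every closed sector of opening less than $\pi$ carries a basis of solutions $y_j$ with asymptotic expansions $y_j\sim Y_j$ at infinity. Substitution gives $p_0=-d$ and $Ly_0=-1,$ while $LY_j=0$ formally for $j\geq1.$

We claim that on some ray
\begin{equation}
\label{dom}
\Phi\sim DY_j\qquad\mbox{with a constant }D\neq0\mbox{ and }\re(\lambda_j\xi)>0.
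\end{equation}
Call a sector as above \emph{wide} if each of the functions $\re(\lambda_j\xi),$ $j\geq1,$ is positive somewhere in it. Every ray is interior to a wide sector: choose a nearby bisector on which no $\lambda_j\xi$ is a negative real number, and an opening close to $\pi.$ In a wide sector write $\Phi=\sum_jD_jy_j.$ If $D_j\neq0$ for some $j\geq1,$ choose a ray in the sector on which $\re(\lambda_j\xi)>0$ and the numbers $\re(\lambda_l\xi),$ $0\leq l\leq d,$ are distinct. The dominant term then gives \eqref{dom}.

If the claim were false, we would therefore have $\Phi=-\beta_0y_0$ in every wide sector, for every choice of basis as above. The coefficients of the equation are single-valued and $p_0$ is an integer, so the same $y_0$ can be used in a sector and in its rotation by $2\pi.$ Thus $\Phi$ would be single-valued on $\cc\setminus\{0\}$ and would tend to zero at infinity. It would have at most a pole at the regular singular point $0,$ and so would be entire because $\Phi(0+)=1.$ This contradicts Liouville's theorem and proves \eqref{dom}.

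\medskip
\noindent\emph{Step 2: $\Phi$ is a combination of exponentials.}
Consider \eqref{mixxi} on the ray in \eqref{dom}. Let $b$ be the largest multiplier on the right and $\theta$ its weight. The other terms are exponentially smaller, so the asymptotic expansions $D^n\prod_kY_j(m_k\xi)$ and $\theta DY_j(b\xi)$ coincide. Comparing exponential factors gives $b=\sum_km_k.$ Comparing powers gives $np_j=p_j,$ so $p_j=0.$ If $e_{j,l}$ were the first non-zero coefficient in $Y_j,$ we would get $\sum_km_k^{-l}=b^{-l},$ which is impossible since $0<m_k<b.$ Hence $Y_j=e^{\lambda_j\xi}.$

The equation $LY_j=0$ now says that $\sum_l\beta_l\lambda_j^l\xi^l=\xi^d.$ So $\beta_l=0$ for $l<d,$ and \eqref{L} reduces to $\beta_d\Phi^{(d)}=\Phi.$ Therefore, for some $I\subset\{1,\ldots,d\},$
\[
\Phi(\xi)=\sum_{j\in I}D_je^{\lambda_j\xi},\qquad D_j\neq0,\qquad\sum_{j\in I}D_j=1.
\]
If $I$ has one element, then $X\in\cals.$

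\medskip
\noindent\emph{Step 3: the case $|I|\geq2.$}
For almost every $(m_1,\ldots,m_n),$ the numbers $\sum_k\lambda_{j_k}m_k,$ $(j_1,\ldots,j_n)\in I^n,$ are distinct. Each of them then occurs as an exponent on the left of \eqref{mixxi}, so it lies on one of the finitely many rays $\lambda_j\cdot(0,\infty).$ If $\lambda_j/\lambda_l$ were non-real for some $j,l\in I,$ the number $\lambda_jm_1+\lambda_l(m_2+\cdots+m_n)$ would avoid these rays for almost every $(m_1,\ldots,m_n).$ Hence all these ratios are real. Since $|\lambda_1|=\cdots=|\lambda_d|,$ it follows that
\[
\Phi(\xi)=D_+e^{\lambda\xi}+D_-e^{-\lambda\xi}.
\]
Put $v=D_+/D_-.$ On the right of \eqref{mixxi}, for every $b>0,$ the coefficient of $e^{\lambda b\xi}$ is $v$ times that of $e^{-\lambda b\xi}.$ Take $(m_1,\ldots,m_n)$ as above with $m_n<m_1.$ The choices $b=m_1+\cdots+m_{n-1}\pm m_n$ give $v^n=v$ and $v^{n-2}=v.$ Thus $v^2=1,$ and $v=1$ because $D_++D_-=1.$

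So $\varphi(t)=\cosh(\lambda t^\gamma)$ for $t>0.$ Since $\varphi$ is bounded, $\varphi(t)=\cos(at^\gamma)$ with $a>0.$ The set $\{t:\varphi(t)=1\}$ is a subgroup of $\rr$ whose two smallest positive elements have ratio $2^{1/\gamma}.$ Hence $\gamma=1$ and $X\in\calt.$ \hfill\qed

\section{Proofs of Theorems~\ref{five} and~\ref{free}}
\label{proof2}

\begin{proof}[Proof of Theorem~\ref{five}]
The laws in (b) belong to $\cals\cup\calg\cup\calt,$ so they satisfy (a). Conversely, assume (a) and $P(X=0)<1.$ All moments of $X$ are finite. Write \eqref{mix} with $N(\mu)$ distinct multipliers and non-zero weights. Then
\[
u_l(\mu):=\frac{E(S^{2l})}{E(X^{2l})}=\sum_{j=1}^{N(\mu)}\theta_jc_j^{2l},\qquad l\geq0.
\]
Minkowski's inequality gives $0\leq u_l(\mu)\leq n^{2l}$ on $(0,1)^n.$ Letting $l\to\infty$ shows that $\max_jc_j\leq n.$

To bound $N(\mu)$ we use Kronecker's Hankel determinants $H_m(\mu)=\det(u_{k+l}(\mu))_{k,l=0}^{m-1},$ which are polynomials in $\mu.$ We have $H_m(\mu)=0$ for $m>N(\mu),$ whereas
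\[
H_{N(\mu)}(\mu)=\prod_j\theta_j\prod_{j<k}(c_j^2-c_k^2)^2\neq0.
\]
For some $N$ the set $\{\mu:N(\mu)\leq N\}$ is not a null set. Then $H_m\equiv0$ for all $m>N,$ and hence $N(\mu)\leq N$ wherever $N(\mu)$ is defined. Thus Theorem~\ref{main} applies with $K=n.$

If $X\in\cals\cup\calg,$ then $1-\varphi(t)\sim wt^\alpha$ as $t\downarrow0,$ with $w\neq0.$ Taylor's formula leaves two possibilities. Either $\alpha=1$ and $w=-iE(X),$ so that $X$ is constant or exponential up to sign, or $\alpha=2$ and $w=E(X^2)/2,$ so that $X$ is centered normal or Laplace.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{free}]
(i) Sufficiency was noted in Section~\ref{intro}. Conversely, Theorem~\ref{main} applies with $N=n$ and $K=1.$ For $X\in\cals\cup\calt,$ the mixture given in Section~\ref{intro} has a multiplier larger than every $\mu_k.$ By \eqref{unique} the mixture is unique, so these cases are excluded. Hence $X\in\calg,$ and uniqueness also gives \eqref{weights}.

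(ii) By (i) we may assume that $X\in\calg,$ with $w\neq0.$ For $t>0$ we have $\varphi(\mu_kt)=(1+w_kt^\alpha)^{-1},$ where $w_k=w\mu_k^\alpha$ if $\mu_k>0$ and $w_k=\bar w|\mu_k|^\alpha$ if $\mu_k<0.$ When the $|\mu_k|$ are distinct and non-zero, \eqref{own} holds for $t>0$ exactly when
\[
\theta_k=\prod_{j\neq k}(1-w_j/w_k)^{-1},\qquad k=1,\ldots,n.
\]
If $\bar w/w$ is real, these weights are real, and \eqref{own} extends to $t<0$ by conjugation. Otherwise $\theta_1$ is not real when $\mu_n$ is the only negative coefficient. So the property in (ii) holds if and only if $w$ is real or purely imaginary.

A real $w$ must be positive, and this gives the Linnik laws. If $w$ is purely imaginary, then $\lim_{k\to\infty}\varphi(k^{-1/\alpha}t)^k$ is a characteristic function of modulus one, equal to $e^{-wt^\alpha}$ for $t>0.$ It is therefore the characteristic function of a constant. Hence $\alpha=1,$ and $X$ or $-X$ is exponential.
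\end{proof}

\end{document}
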